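# The magic cost of approximate symmetries in quantum error correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum error correction (QEC) and continuous transversal symmetries can coexist approximately, with errors that decrease as the code grows. We ask how much nonstabilizerness, or magic, this coexistence requires. Consider an isometric encoder of $k$ qudits into qudits of the same fixed prime dimension $d$, with $SU(d)$ acting as $g^{\otimes k}$ on the input and transversally on the output. We prove that a small worst-case single-erasure inaccuracy $\varepsilon$ and a small covariance violation $\delta$ cost $\Theta(k/(\varepsilon+\delta^2))$ non-Clifford gates, however many physical qudits are available. The reason is that the symmetry can be localized on a number of qudits proportional to the stabilizer nullity of the code. We also determine which compact connected symmetries can be approximated arbitrarily well by qubit stabilizer codes that correct single-site erasures. They are exactly those whose logical charges are built from mutually commuting Pauli operators. On such codes, every non-Abelian logical action has $\delta>10^{-3}$, independently of the number and size of the sites.

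## Introduction

The Eastin–Knill theorem [1] forbids a finite-dimensional code from correcting local errors while carrying a nontrivial continuous group of transversal logical gates. Its quantitative versions [2–6] bound the inaccuracy of covariant codes. For $n$ sites of fixed dimension the bound is of order $1/n$, and both random and explicit $SU(d)$-covariant codes attain this order [7,8].

Liu and Zhou [9,10] relaxed the symmetry as well. For $U(1)$, bounded local charges and single erasures, their trade-off reads $\varepsilon+\delta^2=\Omega(1/n)$. They also found that quantum Reed–Muller codes reach this scaling with $\varepsilon=0$. Thus a Clifford circuit, which is an entirely discrete object, can produce a nearly optimal approximate continuous symmetry. This suggests a question that does not seem to have been asked. *Are additional qudits always enough to buy an approximate symmetry, or must some symmetries be paid for in magic?*

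The bounds above tend to zero as the system grows, and they do not distinguish Clifford encoders from others. Much is known about the transversal gates of stabilizer codes [11–15]. The closest result is Wirthmüller's theorem [13], which builds on Ref. [11]: apart from trivial and Bell-pair factors, the local unitary automorphism group of a qubit stabilizer code is solvable. That theorem concerns exact automorphisms, and the Reed–Muller example shows that approximate ones can behave differently. Magic has also been studied in small $SU(2)$-invariant subspaces [16] and in non-Abelian topological order [17]. We know of no earlier bound relating it to the accuracy of a covariant code.

In this work we show that the answer depends on the group. For $SU(d)$ on qudits of prime dimension $d$ and isometric encoders, the Liu–Zhou trade-off holds with $n$ replaced by a stabilizer nullity. The resulting bound on non-Clifford gates is tight. For qubit stabilizer codes we classify the compact connected symmetries that can be approximated, and we prove an Eastin–Knill theorem with an absolute error gap. All proofs that are not given with the statements appear in Methods.

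## Results

### QEC setting: accuracy, symmetry and magic.

A code is an isometry $V$ from a finite-dimensional logical system into $n$ qudits of prime dimension $d$. Unless stated otherwise, each qudit is one site. A compact connected Lie group $G$ acts by a representation $u_g$ on the logical system and by a transversal representation $U_g=\bigotimes_jU_{j,g}$ on the sites. Representations of the universal cover are allowed. The local representations may differ from site to site, may be trivial, and need not be aligned with the Pauli basis.

Write $\operatorname{dist}=\sqrt{1-F^2}$ for the purified distance of channels, where $F$ is the root fidelity minimized over inputs with a reference system. Identifying isometries with their channels, we set

$$
\varepsilon=\max_j\min_{\mathcal R}\operatorname{dist}(\mathcal R\circ\mathrm{Tr}_j\circ V,\mathrm{id}),\qquad 
\delta=\sup_g\operatorname{dist}(U_gV,Vu_g).
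$$

The second quantity is the group-global covariance violation of Ref. [9]. In the first we take the worst erasure location, because an average could be diluted by appending idle qudits.

We measure magic by $\kappa$, the least number of logical qudits of a stabilizer code, of any distance, that contains the range of $V$. For a one-dimensional logical system this is the stabilizer nullity [18]. Always $\kappa\le n$.

Suppose that $V$ encodes $k$ qudits using Clifford gates, stabilizer ancillas, adaptive Pauli measurements, and at most $t$ *non-Clifford gates*. By these we mean arbitrary unitaries on at most three qudits. Then

$$\kappa\le k+6t. \tag{1}$$

To see this, follow one sequence of outcomes, measuring each discarded qudit. The number of qudits minus the rank of the Pauli group fixing all reachable states starts at $k$. Stabilizer operations do not increase it. A three-qudit gate increases it by at most six, since stabilizers acting trivially on those qudits survive.

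### Symmetry vs. QEC at fixed magic.

Let $G=SU(d)$. Let $H_L$ be the logical charge representing $\mathrm{diag}(\tfrac12,-\tfrac12,0,\dots,0)$, and let $\Delta$ denote the difference between the extreme eigenvalues of an operator. If $u$ is nontrivial, then $\Delta H_L\ge1$.

**Theorem 1.** *For each prime $d$ there are $c,\delta_0>0$ such that every isometric code on $d$-dimensional qudits, with any transversal representation of $SU(d)$ and $\delta\le\delta_0$, satisfies*

$$\kappa\,(\varepsilon+\delta^2)\ge c\,\Delta H_L.$$

*In particular, for $u_g=g^{\otimes k}$, an encoder with $t$ non-Clifford gates has $\varepsilon+\delta^2=\Omega_d\big(k/(k+t)\big)$.*

The number of physical qudits does not appear. Inserting $\kappa\le n$ recovers the known $1/n$ scaling.

Theorem 1 follows from a structural statement that does not involve error correction. A representation of $SU(d)$ on $\mathbb C^d$ is either trivial or unitarily equivalent to $g$ or $\bar g$. We call the qudit *neutral* in the first case and *charged* otherwise. A *singlet* is an invariant state of two charged qudits.

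**Theorem 2.** *For each prime $d$ there are $C,\delta_0>0$ with the following property. Let $V$ be an isometry into $d$-dimensional qudits, with a transversal representation of $SU(d)$ and $\delta\le\delta_0$. Then all but at most $C\kappa$ charged qudits can be divided into pairs such that*

$$\|(1-\Sigma)V\|\le C\delta,$$

*where $\Sigma$ projects every pair onto a singlet.*

Singlets carry no charge, so the symmetry can be switched off on the pairs at a constant-factor cost in $\delta$. Theorem 1 then follows by applying the charge-fluctuation idea of Refs. [2,9] to the remaining $O(\kappa)$ charged qudits.

The proof of Theorem 2 starts from the minimal-support method of Rains [19] and Van den Nest, Dehaene and De Moor [20]. Two obstacles arise here. The stabilizer group does not determine the reduced states of the code, and errors must not accumulate over an unbounded number of pairs. We handle the first by setting aside a small core of qudits that maximizes a suitable potential. We handle the second by testing all pairs at once with one random stabilizer.

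### Limitations on stabilizer codes.

For Clifford encoders on qubits we can treat all compact connected groups and sites of any size. This includes transversal gates between any number of code blocks. The *Pauli terms* of $u$ are the Pauli operators that occur with nonzero coefficient in some infinitesimal generator of $u$.

**Theorem 3.** *Let $V$ be a Clifford encoder on qubits. Group the physical qubits into sites of arbitrary sizes, and suppose that the erasure of any one site is exactly correctable. Let $u$ be a logical representation of a compact connected Lie group.*

*i) If the image of $u$ is non-Abelian, then $\delta>10^{-3}$.*

*ii) If two Pauli terms of $u$ anticommute, then $\delta\ge c(u)$, where $c(u)>0$ depends only on $u$.*

*Both bounds hold even if $g\mapsto U_g$ is an arbitrary assignment of site-wise product unitaries.*

The proof sweeps through the sites using commutators of cleaned logical operators, in the spirit of Refs. [14,15]. Each step multiplies the error by a constant. An average over the group then restores the original error, so nothing accumulates.

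**Corollary 4.** *For every finite universal gate set $\Gamma$ on $k$ qubits there is $c(\Gamma)>0$ such that no code as in Theorem 3 implements all gates of $\Gamma$ transversally within purified distance $c(\Gamma)$.*

Indeed, words of some length at most $\ell$ approximate every element of $SU(2^k)$ within $1/2000$. By the triangle inequality, $c(\Gamma)=1/(2000\ell)$ works. In particular, the Hadamard and $T$ gates cannot both become transversal in any limit of such codes.

### Concrete code examples.

The first family shows that Theorem 1 is tight, from exact covariance to exact QEC.

**Theorem 5.** *Fix a prime $d$ and $u_g=g^{\otimes k}$. For all $m\ge2$ and $q\in[0,1]$ there is an isometric code with a transversal representation of $SU(d)$, using $O_d(km)$ qudits and non-Clifford gates, such that*

$$\varepsilon\le \frac{d(1-q)}m,\qquad \delta^2\le\frac{4d^2q}m.$$

Together with Theorem 1, this determines the least number of non-Clifford gates needed for target errors $(\varepsilon,\delta)$. It is $\Theta_d\big(k/(\varepsilon+\delta^2)\big)$ whenever $\varepsilon+\delta^2>0$ is below a constant depending on $d$.

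The code places the logical qudit at a superposition of positions among singlets, much as in Refs. [2,8]. A small noncovariant branch then cancels the leaked information, as in the modified thermodynamic code of Ref. [9].

The second family needs no magic and gives the converse of Theorem 3ii.

**Theorem 6.** *Let $u$ be a representation of a compact connected Lie group on $k$ qubits whose Pauli terms mutually commute. For every odd $D\ge3$ there are Clifford encoders of distance at least $D$, with $n\to\infty$ single-qubit sites and transversal representations, such that*

$$\delta^2=O_{k,D}\!\left(\frac{(\log n)^{D-3}}{n}\right).$$

For a fixed nontrivial $U(1)$ action, this meets the bound of Ref. [9] up to logarithms at every fixed distance. The recursion behind it is the doubling construction [21,22], which is also used to obtain exact dyadic rotations [23]. Our addition is an error estimate that holds for all angles simultaneously.

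### An application to many-body states.

With a one-dimensional logical system, Theorem 2 shows that an invariant state without nearly perfect singlet pairs has extensive magic.

**Corollary 7.** *Let $\psi$ be an $SU(d)$-invariant pure state of $n$ charged qudits of prime dimension $d$. Suppose that every pair has singlet probability at most $1-\eta$, with $\eta>0$. Then every pure state within norm distance $c_d\sqrt\eta$ of $\psi$ has stabilizer nullity $\Omega_d(n)$, even after arbitrary single-qudit unitaries.*

Such a state has $\delta\le2c_d\sqrt\eta$, and single-qudit unitaries merely change the local representations. Any pair supplied by Theorem 2 would have nonsinglet amplitude at most $(2C+1)c_d\sqrt\eta$ in $\psi$. For small $c_d$ this is impossible, so $n\le C\kappa$.

## Discussion

The $1/n$ trade-off between symmetry and QEC has the same form for $U(1)$ and $SU(2)$, but it counts different resources. For Pauli-axis rotations of a logical qubit, more qubits and Clifford gates suffice. For all rotations, an exact qubit code with violation $\delta$ costs $\Theta(1/\delta^2)$ non-Clifford gates to encode. A code that makes a universal group approximately transversal therefore needs magic polynomial in the inverse precision.

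Theorems 1 and 2 assume an isometric encoder and sites consisting of one prime-dimensional qudit. Theorem 3 allows arbitrary qubit blocks, but only at zero magic. We have not determined the cost for larger sites at nonzero magic, or for mixed-state encoders such as those built from reference frames [3]. It also remains open whether the logarithms in Theorem 6 are necessary. We have not optimized any constants.

## Methods

### Preliminaries.

Norms of operators are operator norms, and group averages use Haar measure. We may assume $\delta<1$.

For isometries $A,B$, the channel fidelity is $\min_\rho|\mathrm{Tr}\,\rho A^\dagger B|$. The numbers $\mathrm{Tr}\,\rho A^\dagger B$ form a convex set, so one phase makes all their real parts at least this minimum. Hence there are phases with

$$\|U_gV-e^{i\phi_g}Vu_g\|\le\big(2-2\sqrt{1-\delta^2}\big)^{1/2}\le\sqrt2\,\delta. \tag{2}$$

If unitaries $O,o$ satisfy $OV=Vo$, two applications of (2) give

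$$\|U_gOU_g^\dagger V-Vu_gou_g^\dagger\|\le2\sqrt2\,\delta. \tag{3}$$

We use two published results.

* **Complementarity** [24]. The optimal inaccuracy for erasure of site $j$ equals the least purified distance between the marginal channel $\rho\mapsto(V\rho V^\dagger)_j$ and a constant channel.
* **Cleaning** [25]. If erasure of a region of a stabilizer code is correctable, every logical Pauli operator has a Pauli representative acting trivially on that region.

### Minimal-support method.

We prove Theorem 2. Let $\mathsf S$ be the stabilizer group of a code with $\kappa$ logical qudits containing the range of $V$, and let $\Pi$ be its projector. Modulo phases, Pauli operators form the symplectic space $\mathbb F_d^{2n}$. Put $\mathsf N=\mathsf S^\perp$. Then $\dim\mathsf N/\mathsf S=2\kappa$, and $\Pi P\Pi=0$ for $P\notin\mathsf N$. Write $\mathsf S_A,\mathsf N_A$ for the elements supported in a set $A$.

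By (3), every unit vector $\psi$ in the range of $V$ satisfies

$$|\langle\psi|U_gsU_g^\dagger|\psi\rangle|\ge1-4\delta^2\qquad(s\in\mathsf S,\ g\in SU(d)). \tag{4}$$

Since $d$ is prime, all nonidentity single-qudit Paulis are unitarily conjugate up to phase. For one of them, $P$, let $\mu(g)\in[1/d,1]$ be the largest modulus of a Pauli coefficient of $gPg^\dagger$. This continuous function is not identically one, so

$$\gamma=-\mathbb E_g\log_d\mu(g)>0,$$

and $\gamma$ depends only on $d$. Choose $\delta_0$ with $1-4\delta_0^2>d^{-\gamma}$, and set $a=5+15/\gamma$.

*Step 1: a small core.* Choose a set $A$ of charged qudits maximizing

$$\Phi(A)=a(\dim\mathsf N_A-\dim\mathsf S_A)+4\dim\mathsf S_A-5|A|.$$

The space $\mathsf N_A/\mathsf S_A$ embeds in $\mathsf N/\mathsf S$, and $\dim\mathsf S_A\le|A|$. Since $\Phi(A)\ge\Phi(\emptyset)=0$, we get $|A|\le2a\kappa$.

Let $B$ be the set of remaining charged qudits. For $\omega\subseteq B$, let $K_\omega\subseteq M_\omega$ be the images of $\mathsf S_{A\cup\omega}$ and $\mathsf N_{A\cup\omega}$ under restriction to $\omega$. The kernels are $\mathsf S_A$ and $\mathsf N_A$. With $r_\omega=\dim M_\omega-\dim K_\omega$, maximality of $\Phi(A)$ gives

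$$a\,r_\omega+4\dim K_\omega\le5|\omega|. \tag{5}$$

*Step 2: minimal supports are pairs.* Let $\hat{\mathsf S}$ be the image of all of $\mathsf S$ under restriction to $B$. Let $\omega$ be an inclusion-minimal nonempty support in $\hat{\mathsf S}$, attained by restricting $s\in\mathsf S$. By minimality, $\hat{\mathsf S}_\omega$ restricts injectively to each qudit of $\omega$. It contains $K_\omega$, so $\dim K_\omega\le\dim\hat{\mathsf S}_\omega\le2$.

For $j\in\omega$, expand $U_{j,g}s_jU_{j,g}^\dagger=\sum_Pc_j(P)P$, where $\sum_P|c_j(P)|^2=1$. This writes $U_gsU_g^\dagger$ as a linear combination of unitaries indexed by Paulis $P$ on $\omega$. Each of these unitaries agrees with $s$ outside $A\cup\omega$. Expanding it on $A$ as well shows that its compression by $\Pi$ vanishes unless $P\in s|_\omega+M_\omega$. Thus (4) implies

$$d^{-\gamma}<\sum_{P\in s|_\omega+M_\omega}\ \prod_{j\in\omega}|c_j(P_j)|\qquad\text{for every }g. \tag{6}$$

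We apply (6) with three choices of $g$.

First, each $U_{j,g}$ is Haar distributed. Averaging logarithms therefore gives a $g$ with $\prod_j\max_P|c_j(P)|\le d^{-\gamma|\omega|}$. The sum has at most $d^{2+r_\omega}$ terms, so $|\omega|<1+(2+r_\omega)/\gamma$. If $r_\omega\ge1$, this yields $5|\omega|<a\,r_\omega$, contradicting (5). Hence $M_\omega=K_\omega$.

Second, suppose $\dim K_\omega\le1$, and fix $j\in\omega$. The sum has at most $d<d^2-1$ terms, so some nonidentity Pauli never occurs as $P_j$. Choose $g$ to conjugate $s_j$ to that Pauli, up to phase. The sum then vanishes, which is impossible. Hence $K_\omega=\hat{\mathsf S}_\omega$ has dimension two and restricts bijectively to each qudit of $\omega$.

Third, suppose $|\omega|\ge3$. Choose $g$ with $\max_P|c_j(P)|\le d^{-\gamma}$ at one qudit, and apply Cauchy–Schwarz at two others. The sum is then at most $d^{-\gamma}$, again a contradiction.

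Finally, $|\omega|=1$ would give $8\le5$ in (5). So every minimal support is a pair $p$, with $M_p=K_p$ of dimension two.

*Step 3: the pairs partition $B$.* Two distinct overlapping pairs would give $16\le15$ in (5), so the pairs are disjoint. The support of any nonzero element of $\hat{\mathsf S}$ contains a pair $p$, and subtracting an element of $K_p$ strictly shrinks it. By induction, $\hat{\mathsf S}=\bigoplus_pK_p$.

A Pauli supported in $B$ lies in $\mathsf N$ exactly when it commutes with $\hat{\mathsf S}$. An unpaired $j\in B$ would therefore have $r_{\{j\}}=2$, violating (5). Likewise, the symplectic complement of $K_p$ within the Paulis on $p$ lies in $M_p=K_p$. Both have dimension two, so $K_p$ is maximal Abelian on $p$. In particular, $\hat{\mathsf S}$ is Abelian and contained in $\mathsf N$.

The quotient $\hat{\mathsf S}/\mathsf S_B$ is now an isotropic subspace of $\mathsf N/\mathsf S$, whence

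$$0\le|B|-\dim\mathsf S_B\le\kappa.$$

Whenever $\mathsf S_B$ fails to restrict onto some $K_p$, delete $p$ from $B$. This lowers $|B|$ by two and $\dim\mathsf S_B$ by at most one, so it happens at most $\kappa$ times. Afterwards at most $(2a+2)\kappa$ charged qudits lie outside $B$. Moreover, for uniform $s\in\mathsf S_B$, each restriction $s_p$ is uniform in $K_p$.

*Step 4: one pair.* Let $\beta$ be a vector in the joint eigenbasis of $K_p$, and let $e$ be its weight outside the invariant subspace of the pair. Define

$$z=1-|\langle\beta|U_gs_pU_g^\dagger|\beta\rangle|^2,$$

with $U_g$ restricted to $p$. We claim that for some $b>0$ depending only on $d$,

$$0\le z\le16e,\qquad \mathbb E_{g,s}\,z\ge b\,e. \tag{7}$$

Put $\varphi=U_g^\dagger\beta$, so that $\|\varphi-\beta\|\le2\sqrt e$. If $s_p\beta=\lambda\beta$, then

$$z\le\|(s_p-\lambda)\varphi\|^2=\|(s_p-\lambda)(\varphi-\beta)\|^2\le16e.$$

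For the lower bound, let $\pi(g)=|\langle\beta|\varphi\rangle|^2$. Orthogonality of the characters of $K_p$ gives

$$\mathbb E_s(1-z)=\sum_{\beta'}|\langle\beta'|\varphi\rangle|^4\le\pi^2+(1-\pi)^2,$$

where $\beta'$ runs over the eigenbasis. On $\Omega=\{g:\|g-1\|<1/4\}$ we have $\pi\ge1/2$. There, $\mathbb E_sz\ge2\pi(1-\pi)\ge1-\pi$.

The nonnegative function $1-\pi$ is a polynomial of degree at most four in the entries of $g$ and $\bar g$. Such functions form a fixed finite-dimensional space. By analyticity, both $\int_\Omega|\cdot|$ and $\int_{SU(d)}|\cdot|$ are norms on it, so they are equivalent. It remains to bound $\mathbb E_g(1-\pi)$ from below.

Let $\bar\rho=\mathbb E_gU_g|\beta\rangle\langle\beta|U_g^\dagger$. Outside the invariant subspace, $\bar\rho$ has weight $e$ and every eigenvalue is at least doubly degenerate. Therefore

$$\mathbb E_g\pi=\mathrm{Tr}\,\bar\rho^2\le(1-e)^2+e^2/2\le1-e/2.$$

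This proves (7).

*Step 5: all pairs at once.* Fix a unit vector $\psi$ in the range of $V$. Each element of $K_p$ is the restriction to $B$ of a stabilizer, so it commutes with the reduced state of $\psi$ on $B$. That state is therefore a mixture of product eigenvectors $\beta=\bigotimes_p\beta_p$. Equation (4) and Cauchy–Schwarz give

$$\mathbb E_{\beta,g,s}\Big[1-\prod_p(1-z_p)\Big]\le8\delta^2.$$

For fixed $\beta$, set $\tau=\sum_pe_p$ and $Z=\sum_pz_p\le16\tau$. Since $\prod_p(1-z_p)\le1/(1+Z)$, equation (7) yields

$$\mathbb E_{g,s}\Big[1-\prod_p(1-z_p)\Big]\ge\frac{b\tau}{1+16\tau}\ge\frac b{17}\min(1,\tau)\ge\frac b{17}\langle\beta|1-\Sigma|\beta\rangle.$$

Averaging over $\beta$ gives $\|(1-\Sigma)\psi\|^2\le136\,\delta^2/b$. This proves Theorem 2. ∎

### Charge-fluctuation method.

We prove Theorem 1. Let $J$ be the set of charged qudits left unpaired by Theorem 2, and let $U_g^J$ act as $U_g$ on $J$ and trivially elsewhere. Then $|J|\le C\kappa$ and $\|U_g^JV-U_gV\|\le2C\delta$.

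Every element of $SU(d)$ is a group commutator, and the phases in (2) cancel in a commutator. Hence

$$\|U_g^JV-Vu_g\|\le\zeta:=(2C+4\sqrt2)\,\delta.$$

Decrease $\delta_0$ so that $\zeta\le1/4$.

The contraction $V'=\mathbb E_gU_g^JVu_g^\dagger$ is an exact intertwiner, and $E=V-V'$ has norm at most $\zeta$. Let $H=\sum_{j\in J}H_j$ be the charge of $U^J$ corresponding to $H_L$. Then $\|H_j\|=1/2$ and $HV'=V'H_L$, which gives

$$V^\dagger HV-H_L=-V^\dagger EH_L+H_LV'^\dagger E+E^\dagger HE.$$

The spectrum of $H_L$ is symmetric, so $\|H_L\|=\Delta H_L/2$. Consequently

$$\Delta(V^\dagger HV)\ge(1-2\zeta)\Delta H_L-\zeta^2|J|.$$

By complementarity, the marginals of any two code states on one site are within trace distance $2\varepsilon$. Thus $\Delta(V^\dagger H_jV)\le2\varepsilon$. Summing over $J$, we obtain

$$\tfrac12\Delta H_L\le C\kappa\,(2\varepsilon+\zeta^2).$$

For $u_g=g^{\otimes k}$ we have $\Delta H_L=k$. The last assertion of the theorem then follows from (1) when $\delta\le\delta_0$, and it is immediate otherwise. ∎

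### Commutator method.

We prove Theorem 3. Order the sites as $1,\dots,N$. Let $\mathcal P_i$ be the set of Hermitian logical Paulis with a Pauli representative on the first $i$ sites, and let $\mathcal A_i$ be their span. Then $\mathcal A_0$ consists of scalars and $\mathcal A_N$ is the full logical algebra. If $O$ is supported on the first $i$ sites, its Pauli expansion shows that $V^\dagger OV\in\mathcal A_i$.

Write $\alpha_g(x)=u_gxu_g^\dagger$. For a Hermitian Pauli $P$, put $P_g=\alpha_g(P)$ and $w_g=P_gP$.

**Lemma.** *If $\delta\le1/10$, $i\ge1$ and $P\in\mathcal P_i$, then every $w_g$ is within $6\delta$ of a contraction in $\mathcal A_{i-1}$.*

*Proof.* Let $Q$ be a Hermitian Pauli commuting with $\mathcal P_{i-1}$. Choose a representative $\tilde P$ on the first $i$ sites. By cleaning, choose a representative $\tilde Q$ that is trivial on site $i$.

Both $U_g\tilde PU_g^\dagger$ and $\tilde Q$ are site-wise products of involutions. So $(U_g\tilde PU_g^\dagger\tilde Q)^2$ is supported on the first $i-1$ sites. By (3), the unitary $v=(P_gQ)^2$ is within $4\sqrt2\,\delta$ of $\mathcal A_{i-1}$.

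That algebra commutes with $Q$, whereas $QvQ=v^\dagger$. Hence $\|v-v^\dagger\|\le8\sqrt2\,\delta$, and every eigenvalue $e^{i\theta}$ of $v$ satisfies $|\sin\theta|\le4\sqrt2\,\delta<0.57$.

At $g=1$, $v$ is the sign $\sigma$ defined by $QPQ=\sigma P$. Since $v$ depends continuously on $g$ and the group is connected, its spectrum stays in the arc around $\sigma$. On this arc $|e^{i\theta}-\sigma|\le1.05|\sin\theta|$, so

$$\|Qw_gQ-w_g\|=\|v-\sigma\|\le6\delta.$$

The average of $Qw_gQ$ over all such $Q$ is a contraction in $\mathcal A_{i-1}$. ∎

*Part ii.* Assume $\delta\le1/10$. Label the two anticommuting terms $P,Q$ so that $P\in\mathcal P_i$ and $Q\notin\mathcal P_{i-1}$ for some $i\ge1$. Let $H$ be a generator containing $Q$ with coefficient $h\ne0$. For $u_g=e^{-i\theta H}$,

$$\|w_g-1+i\theta(H-PHP)\|\le2\theta^2\|H\|^2.$$

By the lemma, the $Q$-coefficient of $w_g$ has modulus at most $6\delta$. So $2\theta|h|-2\theta^2\|H\|^2\le6\delta$ for all $\theta>0$, and $\delta\ge h^2/(12\|H\|^2)$. Take $c(u)$ to be the smaller of the values for the two possible labelings. It is below $1/10$, so it also covers $\delta>1/10$.

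*Part i.* Some root subalgebra $\mathfrak{su}(2)$ acts nontrivially, so we may take $G=SU(2)$. Suppose $\delta\le10^{-3}$, and define

$$m_i=\max_{g,\;P\in\mathcal P_i}\|P_g-P\|.$$

The average of $Pu_gP$ over $\mathcal P_i$ commutes with $\mathcal A_i$ and is within $m_i$ of $u_g$. Therefore

$$\|\alpha_g(x)-x\|\le2m_i\|x\|\qquad(x\in\mathcal A_i). \tag{8}$$

Some rotation reverses a nonzero logical charge, so $m_N\ge1$. We reach a contradiction by proving $m_i\le12\delta$ for all $i$. This holds for $m_0=0$. Assume it for $i-1$, and fix $P\in\mathcal P_i$.

By the lemma and (8), $\|\alpha_h(w_g)-w_g\|\le\xi:=36\delta$ for all $g,h$. The identity $w_{hg}=\alpha_h(w_g)w_h$ then gives

$$\|w_{hg}-w_gw_h\|\le\xi. \tag{9}$$

We also have $w_h=u_h(Pu_h^\dagger P)$ and $Pw_gP=w_g^\dagger$. Conjugation by either factor of $w_h$ thus moves $w_g$ by at most $\xi$, so $\|w_hw_g-w_gw_h\|\le2\xi$. With (9), this gives $\|w_{hg}-w_{gh}\|\le4\xi$. In other words, $w$ varies by at most $4\xi$ on a conjugacy class.

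In $SU(2)$, $g$ is conjugate to $g^{-1}$. Hence

$$\|w_{g^2}-1\|\le\|w_{g^2}-w_g^2\|+\|w_g-w_{g^{-1}}\|+\|w_gw_{g^{-1}}-1\|\le6\xi.$$

Every element of $SU(2)$ is a square, so $m_i\le216\delta$.

We now improve this estimate. The operator $x=P_g-P$ satisfies $\mathbb E_h\alpha_h(x)=0$. By (3), it lies within $3\delta$ of $\mathcal A_i$. Equation (8) therefore gives

$$\|x\|\le\max_h\|\alpha_h(x)-x\|\le2m_i(m_i+3\delta)+6\delta.$$

Since $m_i+3\delta\le219\delta<1/4$, maximizing over $g$ and $P$ yields $m_i\le m_i/2+6\delta$. This closes the induction.

Neither part used continuity or multiplicativity of $g\mapsto U_g$. ∎

### Analysis of the code examples.

*Proof of Theorem 5.* For each logical qudit, take $m$ data qudits transforming as $g$ and $m-1$ partner qudits transforming as $\bar g$. We use two kinds of isometries.

* For $1\le j\le m$, $W_j$ puts the input on data qudit 1, prepares singlets between the other data qudits and the partners, and swaps data qudits $1$ and $j$. It is exactly covariant.
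* For each of the $d+1$ Pauli eigenbases $\{|b,x\rangle\}_{x\in\mathbb F_d}$, labeled by eigenvalue, and each $c\in\mathbb F_d\setminus\{0\}$, set $W'_{b,c}|b,x\rangle=|b,x+c\rangle^{\otimes m}|0\rangle^{\otimes(m-1)}$.

Let $V_0$ be the equal-weight superposition of the $W_j$, and $V_1$ that of the $W'_{b,c}$. In both, the label is recorded in unary on $m+d^2-1$ neutral qudits. With one further neutral label qudit, put

$$V=\sqrt{1-\eta}\,|0\rangle\otimes V_0^{\otimes k}+\sqrt\eta\,|1\rangle\otimes V_1^{\otimes k},\qquad \eta=\frac{q(d^2-1)}{m+d^2-1}.$$

Finally, encode each label qudit in the five-qudit stabilizer code of distance three [26], on neutral qudits.

Chains of controlled two-qudit rotations prepare the labels. Controlled singlet preparations and swaps implement the $W_j$. Each of the $d^2-1$ maps $W'_{b,c}$ takes $O(m)$ controlled two-qudit gates. The total is $O_d(km)$ gates on at most three qudits.

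The operator $u_g^\dagger V^\dagger U_gV$ equals $1-\eta$ plus $\eta$ times a contraction. Hence $\delta^2\le4\eta\le4d^2q/m$.

The marginals of partner and neutral qudits do not depend on the input. Let $\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)\mathbb 1/d$. A data qudit sees its logical qudit through $\mathcal D_{1/m}$ under $V_0$. Under $V_1$, a nonidentity Pauli survives in one of the $d+1$ bases, and the average shift multiplies it by $-1/(d-1)$. The overall marginal is therefore $\mathcal D_\lambda$ with

$$\lambda=\frac{1-\eta}m-\frac\eta{d^2-1}=\frac{1-q}m.$$

Write $\mathcal D_\lambda$ and $\mathcal D_0$ as mixtures of Pauli conjugations. Monotonicity of fidelity and the inequality $\sqrt{1+x}\ge1+x/2-x^2/2$ give

$$F(\mathcal D_\lambda,\mathcal D_0)\ge\frac{\sqrt{1+(d^2-1)\lambda}+(d^2-1)\sqrt{1-\lambda}}{d^2}\ge1-\frac{(d^2-1)\lambda^2}2.$$

Complementarity yields $\varepsilon\le d\lambda$. ∎

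*Proof of Theorem 6.* Define polynomials in a variable $x\in\{\pm1\}$ and auxiliary sign variables. Start from $f_{r,0}(x)=x$ and $f_{0,\ell}(x)=0$ for $\ell\ge1$. For $r,\ell\ge1$, let

$$f_{r,\ell}(x)=(1-y)f_{r-1,\ell}(x)+f_{r,\ell-1}(xy).$$

Here $y$ is new, and the two terms use disjoint sets of further auxiliary variables. Every monomial is $x$ times a product of auxiliary variables. For $\ell\ge1$, three properties hold by induction.

1. The polynomial $f_{r,\ell}$ is a signed sum of at most $2^r(r+1)^{\ell-1}$ monomials.
2. For either value of $x$ and uniform auxiliary variables, $\Pr[f_{r,\ell}\ne x]\le2^{-r}(r+1)^{\ell-1}$.
3. No product of fewer than $2\ell+1$ of its monomials equals $x$.

For $\ell=1$, the first two properties follow from $f_{r,1}=x-x\prod_{i=1}^r(1-y_i)$. For $\ell\ge2$, they follow from $r^{\ell-1}+(r+1)^{\ell-2}\le(r+1)^{\ell-1}$ and

$$f_{r,\ell}(x)-x=(1-y)\big(f_{r-1,\ell}(x)-x\big)+\big(f_{r,\ell-1}(xy)-xy\big).$$

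The third property is clear if $r=0$ or $\ell=0$. Otherwise, suppose that $i$ monomials of the first term and $j$ of the second multiply to $x$. Then $i+j$ is odd, and the private auxiliary variables of each term cancel separately. If $i$ is odd, induction gives $i\ge2\ell+1$. If $j$ is odd, the second group multiplies to $xy$, so $j\ge2\ell-1$. The first group must then supply $y$, and $i$ is even, so $i\ge2$.

After a logical Clifford gate, all Pauli terms of $u$ are diagonal. Up to phase, $u_g=\exp(-i\sum_I\theta_I(g)Z^I)$, where $I$ runs over nonempty subsets of the logical qubits and each $\theta_I$ is additive on the universal cover.

Label the logical basis by $x\in\{\pm1\}^k$, and write $D=2\ell+1$. For each $I$, take an independent copy of $f_{r,\ell}(x^I)$, where $x^I=\prod_{i\in I}x_i$. Store the value of each monomial in $D$ qubits. Encode $|x\rangle$ as the uniform superposition of the strings obtained from all auxiliary assignments.

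For large $r$, each $x^I$ is a product of its stored monomials. Otherwise their joint distribution would not depend on $x^I$, contradicting property 2. So this defines a CSS encoder. Repetition gives $X$-distance at least $D$. A nontrivial logical $Z$ operator must produce $x^I$ within some copy, so property 3 gives $Z$-distance at least $D$.

Let $U_g$ apply $e^{\mp i\theta_I(g)Z}$ to one qubit for each monomial with sign $\pm$. Up to phase, $u_g^\dagger V^\dagger U_gV$ is diagonal with entries

$$\mathbb E\exp\Big(-i\sum_I\theta_I(g)\big(f_{r,\ell}(x^I)-x^I\big)\Big).$$

By property 2, the exponent vanishes except with probability at most $2^{k-r}(r+1)^{\ell-1}$. Thus $\delta^2\le2^{k+2-r}(r+1)^{\ell-1}$. The number of monomials is nondecreasing in $\ell\ge1$, so $2^r-1\le n\le D\,2^{k+r}(r+1)^{\ell-1}$. Multiplying the bounds gives $n\delta^2=O_{k,D}\big((\log n)^{D-3}\big)$. ∎
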